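# The L-BFGS-B Step With Exact Hessians Can Track Optimal Power Flow as Slowly as Projected Gradient

Claude

*Autonomous unpublished manuscript*

***Abstract*—Real-time optimal power flow (OPF) leaves time for only a few iterations between changes in the data. The algorithm of Tang, Dvijotham and Low is implemented with the L-BFGS-B step, and its tracking guarantee takes the error of that step as given. We determine this error when the Hessian is exact. Consider a quadratic on a fixed box, with a fixed Hessian of large condition number κ and an unconstrained minimizer that drifts by at most δ per period in the Hessian norm. With $r$ safeguarded steps per period, the worst tracking error over all dimensions and horizons is $\delta/(e^{\Theta(r/\kappa)}-1)$. Keeping the error below δ therefore takes $\Theta(\kappa)$ linear solves per period, although $O(\sqrt\kappa)$ accelerated gradient steps suffice. The lower bound also holds without the safeguard and uses $O(\kappa+rT)$ variables for $T$ periods. For small δ, it is realized by a penalized OPF problem on a densely meshed AC network.**

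***Index Terms*—Optimal power flow, time-varying optimization, gradient projection, lower bounds.**

## I. Introduction

Real-time OPF algorithms follow a moving optimum by making a small correction in each period. The penalties that enforce network limits can make the objective badly conditioned, so it is natural to compute the correction from second-order information. Tang, Dvijotham and Low [1] did so, and bounded the tracking error by two terms. The first vanishes as the Hessian estimate becomes exact. The second is proportional to an assumed bound η on the error in solving a box-constrained quadratic program. Their implementation treats this program with one L-BFGS-B step, and they suggest better Hessian estimates as a route to better tracking. How much that route can gain depends on η, which they do not estimate.

The step belongs to a well-studied family. Reference [2] used the generalized Cauchy point to select free variables; [3] combined gradient projection with minimization over a face; [4], [5] developed L-BFGS-B; [6] proved a rate $1-\Omega(1/\kappa)$ for a related method; [7] gave complexity upper bounds for projected Newton-CG; [8] combined active set updates with conjugate gradient solves; [9] studied the growth of primal-dual active set iteration counts under mesh refinement. For unconstrained time-varying problems, [10] showed that the worst tracking error is of order κδ for gradient descent and $\sqrt\kappa\,\delta$ for the best first-order method. We are not aware of a lower bound above order $\sqrt\kappa$ for gradient projection with exact subspace solves. That order comes from a one-dimensional obstacle problem in which $n$ variables leave their bounds one at a time and $\kappa\approx n^2$.

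In this paper, we show that the correct order is κ. In the worst case, an exact Newton solve on the free variables improves the rate of the Cauchy step by only a constant factor. The example releases the same variables from their bounds many times, in a pattern irregular enough to keep the condition number small. We prescribe the iterates and then solve for the matrix, an approach familiar from Krylov methods [11]. The pattern is derived from a ternary Rudin–Shapiro sequence [12], [13].

## II. Model and Formulation

### A. Network Model

We use the model of [1]. Bus 0 is the slack bus, and the AC power flow equations locally determine the voltages, currents and slack injection from the controllable variables. The objective $f_t$ in period $t$ is the sum of convex bus costs and penalties on the dependent variables. For example, an upper limit on $v_j=|V_j|^2$ contributes $\mu_j\phi(v_j-\overline v_j)$, where $\phi(u)=\max\{u,0\}^\gamma$ and $\gamma>1$.

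We fix $V_0=1$ and omit all variables whose feasible range is a single point, since the algorithm never moves them. The remaining variables form a vector $x$ in a fixed box $\mathcal X\subset\mathbb R^n$. Devices follow their commands exactly. We write $\mathcal P$ for the Euclidean projection onto $\mathcal X$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_H=(x^THx)^{1/2}$.

### B. The Step

At a point $x$, let $g=\nabla f_t(x)$ and $B=\nabla^2f_t(x)\succ0$, and form the model $g^T(x'-x)+\frac12\|x'-x\|_B^2$. The step of [1, Sec. IV-B], with this exact Hessian, is as follows.

1. Follow the path $x[\tau]=\mathcal P(x-\tau g)$, $\tau\ge0$, to the first local minimizer of the model. This is the *Cauchy point* $x^c$. Its coordinates that lie strictly between their bounds are *free*.
2. Minimize the model over the free coordinates, ignoring their bounds and holding the other coordinates at $x^c$. This gives the *Newton point*. Let $x^p$ be its projection.
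3. Choose the next iterate $x^+\in\mathcal X$.

We distinguish two properties of the last choice.

- **(A) Acceptance.** If $f_t(x^p)\le f_t(x)+\frac13g^T(x^p-x)$ and $f_t(x^p)\le f_t(x^c)$, then $x^+=x^p$.
- **(S) Safeguard.** In every case, $f_t(x^+)\le f_t(x^c)$.

Backtracking from $x^p$, as in [1], satisfies (A) for any Armijo constant up to $1/3$. Taking the better of $x^c$ and $x^p$ satisfies both. The projected gradient method $x^+=x^c$ satisfies (S).

### C. Problem Formulation

Let $x^*(t)$ minimize $f_t$ on $\mathcal X$. The tracker starts from a reset, $\hat x(0)=x^*(0)$, and obtains $\hat x(t)$ by taking $r$ steps on $f_t$ from $\hat x(t-1)$. In [1], $r=1$.

Let $\mathcal Q(\kappa,\delta)$ be the class of problems, of any dimension, with

$$f_t(x)=\tfrac12\|x-z_t\|_H^2,\qquad \|z_t-z_{t-1}\|_H\le\delta,$$

where $H\succ0$ has condition number at most κ. On this class the model is exact, so solving the subproblem of [1] exactly would return $x^*(t)$. The tracking error is thus precisely the quantity that [1] bounds by η.

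## III. Tracking Performance

We begin with an upper bound, which uses only the Cauchy point and follows standard arguments.

**Theorem 1.** *Under (S), every problem in $\mathcal Q(\kappa,\delta)$ satisfies*

$$\|\hat x(t)-x^*(t)\|_H\le\delta\sum_{j=1}^te^{-rj/(8\kappa)}.\tag{1}$$

Our main result is that the Newton solve can improve only the constant in the exponent. Put $C=36000$.

**Theorem 2.** *Let $\kappa\ge12000$, $\delta>0$, and let $r,T\ge1$ be integers. There is a problem in $\mathcal Q(\kappa,\delta)$, with $n\le3rT+\kappa$ and $x^*(t)=z_t$, on which every rule satisfying (A) gives*

$$\|\hat x(t)-x^*(t)\|_H\ge\delta\sum_{j=1}^te^{-Crj/\kappa},\qquad1\le t\le T.\tag{2}$$

The same behavior occurs under the nonlinear power flow equations.

**Theorem 3.** *Let $\kappa,r,T$ be as above and let $\gamma>1$. There are a matrix $H\succ0$ and an AC network with at most $6rT+2\kappa+1$ buses, with fixed operating limits and penalty weights, whose lines have positive resistance and reactance. For every sufficiently small $\delta>0$, one can choose a box and convex quadratic costs, with only their linear terms varying in time, such that:*

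1. *on the box, $\nabla^2f_t$ is positive definite with condition number at most κ;*
2. *$\|x^*(t)-x^*(t-1)\|_H\le\delta$ for $1\le t\le T$;*
3. *(2) holds for every rule satisfying (A).*

**Corollary 1.** *For $\kappa\ge12000$ and a rule satisfying (A) and (S), the supremum $\mathcal E$ of the tracking error over $\mathcal Q(\kappa,\delta)$ and all $t$ obeys*

$$\frac{\delta}{e^{Cr/\kappa}-1}\le\mathcal E\le\frac{\delta}{e^{r/(8\kappa)}-1}.$$

*Hence the least $r$ that ensures $\mathcal E\le\delta$ is $\Theta(\kappa)$. Accelerated projected gradient, given the extreme eigenvalues of $H$, ensures the same with $\lceil3\sqrt\kappa\rceil$ steps per period.*

Section IV gives the construction, and the proofs are completed in the Appendix.

For $r=1$ and $T=\lceil\kappa\rceil$, Theorem 2 forces $\eta=\Omega(\kappa\delta)$ with $O(\kappa)$ variables. The time average used in [1] is also $\Omega(\kappa\delta)$, because the right side of (2) is concave in $t$. For $T=1$, the theorem concerns a static problem: reducing the error by a factor $\epsilon$ can take $\Omega(\kappa\log(1/\epsilon))$ steps, each containing an exact linear solve.

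## IV. Construction of the Hard Instance

### A. The Need for Repeated Releases

The following observation shows what an example must do. It adapts Nemirovski's argument for subspace methods (see [14]).

Consider a quadratic $f$ on the nonnegative orthant, with minimum $f^*$ and Hessian eigenvalues in $[L/\kappa,L]$. Start at $x_0=0$ and assume (S). Suppose that at each iterate the gradient vanishes on the positive coordinates. Call a coordinate *released* when its gradient is negative, and suppose that none is released more than ν times.

Put $g_j^-=\max\{-\nabla f(x_j),0\}$ and $\Delta_j=f(x_j)-f^*$. Convexity gives $\Delta_j\le(g_j^-)^Tx^*$. The Cauchy steps give $\sum_j\|g_j^-\|^2\le2L\Delta_0$, and strong convexity gives $\|x^*\|^2\le2\kappa\Delta_0/L$. By Cauchy–Schwarz,

$$k\Delta_k\le\sum_{j<k}\Delta_j\le2\sqrt{\nu\kappa}\,\Delta_0.$$

A run of this kind that needs order κ steps to halve the gap must therefore release some variable order κ times.

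### B. The Release Pattern

We place the variables in groups of three and make unequal values within a group expensive. A waiting group will have at most one member released at a time. The Newton solve cancels that member's gradient, so the next step must release a different member. Simple alternation would make successive gradient changes nearly parallel and create a large eigenvalue. The next lemma provides a pattern that avoids this. Let ω be a primitive cube root of unity.

**Lemma 1.** *There is a sequence $c_0,c_1,\ldots$ in $\mathbb Z_3$ with $c_{j+1}\ne c_j$ such that, for every $N\in\{1,3,9,\ldots\}$,*

$$\Big|\sum_{j\ge0}\omega^{c_j}\zeta^j\Big|\le15\sqrt N\qquad\text{whenever }|\zeta|=e^{-1/(2N)}.$$

### C. The Hessian

Let $N$ be the largest power of 3 with $12000N\le\kappa$, so that $N>\kappa/C$. Set

$$\rho=e^{-1/(2N)},\qquad m=rT+N+2,\qquad n=3m\le3rT+\kappa.$$

Index the coordinates by $(i,a)\in\{1,\ldots,m\}\times\mathbb Z_3$, with unit vectors $e_{i,a}$. Let $G_i$ be the $i$th group, $u_i$ its indicator vector, and Π the orthogonal projection onto the span of the $u_i$. The intended negative gradients are

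$$h_k=4\rho^ku_k+3\sum_{i=k+2}^m\rho^ie_{i,c_{i-k-2}}\quad(1\le k\le m),\qquad h_{m+1}=0.$$

Write the support of $h_k$ as $R_k=G_k\cup E_k$, where $E_k$ has one member in each group $i\ge k+2$. The intended free sets are $F_0=\emptyset$ and $F_k=G_1\cup\cdots\cup G_k\cup E_k$. Since neighboring terms of $(c_j)$ differ,

$$F_k\cap R_{k+1}=\emptyset.\tag{3}$$

Let $Y$ have columns $\rho^{-k}(h_k-h_{k+1})$, $1\le k\le m$, and define

$$H_0=YY^T+\Lambda(I-\Pi),\qquad\Lambda=5400N.$$

**Lemma 2.** *We have $I\preceq H_0\preceq11043N\,I$. Moreover, there are vectors $s_1,\ldots,s_m$, each constant on every group, such that $s_k$ is positive on $G_1\cup\cdots\cup G_k$, is zero elsewhere, and*

$$H_0s_k=h_k-h_{k+1},\qquad\|s_k\|_{H_0}=\rho^k,\qquad s_j^TH_0s_k=0\quad(j\ne k).$$

### D. The Trajectory

Put $d_k=\sum_{j>k}s_j$ and $D_k=\|d_k\|_{H_0}$. Then $H_0d_k=h_{k+1}$ and $D_k^2=\sum_{j=k+1}^m\rho^{2j}$. For $1\le k\le rT$ we have $m-k\ge N$, so

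$$\frac{D_{k-1}^2}{D_k^2}\le1+\frac{e^{1/N}-1}{1-e^{-1}}<e^{2/N}.\tag{4}$$

For $\theta\in(0,1)$, define

$$a_t=\theta\sum_{i=0}^{t-1}\frac1{D_{ri}},\qquad x_k=\sum_{j=1}^ka_{\lceil j/r\rceil}s_j,\qquad z_t=x_{rt}+a_td_{rt}.$$

These vectors are nonnegative, $z_0=x_0=0$, and

$$z_t-x_k=a_td_k\qquad\text{for }r(t-1)\le k\le rt.\tag{5}$$

In particular, $z_t-z_{t-1}=(a_t-a_{t-1})d_{r(t-1)}$. By (4), we can fix θ close enough to 1 that, for $1\le t\le T$,

$$\|z_t-z_{t-1}\|_{H_0}=\theta<1,\qquad\|z_t-x_{rt}\|_{H_0}=\theta\sum_{i=0}^{t-1}\frac{D_{rt}}{D_{ri}}>\sum_{j=1}^te^{-rj/N}.\tag{6}$$

Choose $b$ larger than every entry of the vectors $z_t$, $x_k$ and $x_{k-1}+2a_{\lceil k/r\rceil}h_k$, for $t\le T$ and $1\le k\le rT$.

Now run the tracker on $\frac12\|x-z_t\|_{H_0}^2$ over $[0,b]^n$. By (5), the gradient at $x_{k-1}$ in period $t=\lceil k/r\rceil$ is $-a_th_k$. Since $H_0\succeq I$, the Cauchy point is reached at some $\tau\in(0,1]$, and its free set is $F_k$. By (3), the gradient at $x_k$ vanishes on $F_k$. Thus $x_k$ is the Newton point, it passes both tests in (A), and $\hat x(t)=x_{rt}$.

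Scaling by δ and using (6) proves Theorem 2. All Newton points in this run are feasible. The theorem therefore also holds if the projection is replaced by truncation, as in [4], or by exact minimization over the free coordinates subject to their bounds.

This run has ties, because some variables sit at a bound with zero gradient. Nonlinear power flow could break those ties either way, so we must remove them.

**Lemma 3.** *There are a symmetric matrix $H$ and $\varepsilon>0$ with the following properties.*

1. *Every symmetric matrix within $\varepsilon^2$ of $H$ has its eigenvalues in $[0.95,0.95\kappa]$, and $\|z_t-z_{t-1}\|_H\le1$ for $1\le t\le T$.*
2. *Let $\delta>0$, and let Φ be a $C^2$ function with $\|\nabla^2\Phi-H\|\le\varepsilon^2$ on $\mathcal X=[0,\delta b]^n$. For $f_t(x)=\Phi(x)-\nabla\Phi(\delta z_t)^Tx$, we have $x^*(t)=\delta z_t$, and (2) holds under (A).*

## V. A Three-Bus Example

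When $r=1$ and distances are Euclidean, an error proportional to κ already appears in a small network. Connect two generators to the slack bus by lossless lines, so that $p_0=-p_1-p_2$. Use the costs $\frac\beta2p_0^2$, with $\beta>0$, and $\frac12p_i^2+\pi_i(t)p_i$. Require $p_i\ge0$ and leave all other limits slack. Then $H=I+\beta\mathbf 1\mathbf 1^T$ and $\kappa=1+2\beta$.

For small δ, put $\ell_t=\min\{t,\beta/2\}\delta$ and $y_t=(2T+1-t)\delta$. Choose the prices so that

$$x^*(t)=\Big(\ell_t,\;y_t-\frac{\beta}{1+\beta}\ell_t\Big).$$

This point moves by at most $\sqrt5\,\delta$ per period. At $(0,y_{t-1})$, the gradient of $f_t$ is

$$\Big(\beta\delta-\frac{1+2\beta}{1+\beta}\ell_t,\;(1+\beta)\delta\Big).$$

Its first entry is positive, so generator 1 stays off and $\hat x(t)=(0,y_t)$. The error is at least $\min\{t,(\kappa-1)/4\}\delta$.

Here a second step in the same period would reach $x^*(t)$ exactly. Theorems 2 and 3 show that no number of steps independent of κ is such a remedy in general.

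## VI. Conclusion and Future Directions

We determined the worst-case tracking error of the safeguarded L-BFGS-B step with exact Hessians on quadratics, up to the constant in the exponent, and realized the lower bound on an AC network. A guarantee independent of conditioning cannot be obtained by making the Hessian exact while keeping a fixed number of these steps.

Several questions remain. The constants in (1) and (2) are far apart. The network in Theorem 3 is densely meshed, grows with $rT$, and has monitored voltages slightly above their limits throughout the box. We do not know whether radial networks admit a better bound for large $r$. Our lower bound also does not cover general limited-memory Hessian estimates, or methods that take several gradient steps before each solve, as in [3].

## Appendix

### A. Proof of Theorem 1 and Corollary 1

Fix $f=f_t$, with minimizer $x^*$ and Hessian eigenvalues in $[L/\kappa,L]$. Let $\tau_i$ be the time at which coordinate $i$ of the path stops moving. Then

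$$\psi(\tau):=g^T(x-x[\tau])=\sum_ig_i^2\min\{\tau,\tau_i\}$$

is concave, and $\|x[\tau]-x\|^2\le\tau\psi(\tau)$. Hence

$$f(x)-f(x[\tau])\ge\psi(\tau)/2\qquad\text{for }\tau\le1/L.$$

Let $x^c=x[\tau^c]$. The objective is nonincreasing along the path up to $\tau^c$. If $\tau^c\ge1/L$, the decrease is therefore at least $\psi(1/L)/2$.

Otherwise, let $v$ be the right derivative of the path at $\tau^c$. Local minimality gives $-\|v\|^2+v^TH(x^c-x)\ge0$, so

$$\|v\|^2\le L^2\|x^c-x\|^2\le L\psi(\tau^c).$$

Concavity gives $\psi(1/L)\le\psi(\tau^c)+\|v\|^2/L\le2\psi(\tau^c)$. In both cases, $f(x)-f(x^c)\ge\psi(1/L)/4$.

The point $x[1/L]$ minimizes $g^T(x'-x)+\frac L2\|x'-x\|^2$ on $\mathcal X$. Comparing it with $x'=x+(x^*-x)/\kappa$ gives

$$-\psi(1/L)\le\frac1\kappa\Big(g^T(x^*-x)+\frac L{2\kappa}\|x^*-x\|^2\Big)\le-\frac{f(x)-f(x^*)}\kappa.$$

Define $\Gamma_t(x)=\sqrt{2(f_t(x)-f_t(x^*(t)))}$. Under (S), each step multiplies $\Gamma_t$ by at most $e^{-1/(8\kappa)}$. Optimality of $x^*(t)$ gives $\|x-x^*(t)\|_H\le\Gamma_t(x)$ on $\mathcal X$.

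To account for drift, put $\ell=\|x^*(t)-x^*(t-1)\|_H$. The function $f_t-f_{t-1}$ is affine and δ-Lipschitz in the $H$-norm, so

$$\Gamma_t(x)^2\le\Gamma_{t-1}(x)^2-\ell^2+2\delta(\Gamma_{t-1}(x)+\ell)\le(\Gamma_{t-1}(x)+\delta)^2.$$

Thus $\Gamma_t(\hat x(t))\le e^{-r/(8\kappa)}(\Gamma_{t-1}(\hat x(t-1))+\delta)$, which proves (1).

The bounds on $\mathcal E$ follow by letting $t=T\to\infty$ in (1) and (2). By [15, Thm. 10.42], $r$ accelerated projected gradient steps from $x$ leave an objective gap of at most

$$(1-\kappa^{-1/2})^r\Big(f(x)-f(x^*)+\frac L{2\kappa}\|x-x^*\|^2\Big).$$

For $r\ge3\sqrt\kappa$, they multiply $\Gamma_t$ by at most $\sqrt2e^{-3/2}<1/2$. The same recursion then bounds the error by δ. ∎

### B. Proof of Lemma 1

Define $\sigma_0=0$ and $\sigma_{3j+d}=\sigma_j+dj\pmod3$ for $d=0,1,2$. For $a\in\mathbb Z_3$, put

$$Q_a(\zeta)=\sum_{j\ge0}\omega^{\sigma_j+a(\sigma_{j+1}-\sigma_j)}\zeta^j.$$

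Splitting the index modulo 3 gives

$$Q_a(\zeta)=Q_0(\omega^a\zeta^3)+\zeta Q_0(\omega^{a+1}\zeta^3)+\zeta^2Q_a(\omega^{2-2a}\zeta^3).\tag{7}$$

For $a=0$, Parseval's identity on $\mathbb Z_3$ yields

$$\sum_{d=0}^2|Q_0(\omega^d\zeta)|^2\le3\sum_{d=0}^2|Q_0(\omega^d\zeta^3)|^2.$$

On $|\zeta|=e^{-1}$, every $|Q_a|$ is less than $1.6$. By induction, $|Q_0|\le2.8\sqrt N$ on $|\zeta|=e^{-1/N}$. A second induction, using (7) and $2(2.8)+8<8\sqrt3$, gives $|Q_a|\le8\sqrt N$ on that circle.

Let $\chi(0)=\chi(2)=1$ and $\chi(1)=2$, and set

$$c_{2j}=\sigma_j,\qquad c_{2j+1}=\sigma_j+\chi(\sigma_{j+1}-\sigma_j).$$

Neighboring terms differ because $\chi(d)\notin\{0,d\}$. Expand $\omega^{\chi(d)}=\sum_a\lambda_a\omega^{ad}$, where $\sum_a|\lambda_a|^2=1$. Then

$$\sum_j\omega^{c_j}\zeta^j=Q_0(\zeta^2)+\zeta\sum_a\lambda_aQ_a(\zeta^2).$$

On $|\zeta|=e^{-1/(2N)}$, its modulus is at most $(2.8+\sqrt{2.8^2+128})\sqrt N<15\sqrt N$. ∎

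### C. Proof of Lemma 2

Let $U=[u_1\cdots u_m]$, so that $U^TU=3I$. Let $J$ be the $m\times m$ shift with $Je_k=e_{k+1}$ and $Je_m=0$. With $u_i=0$ for $i>m$, the $k$th column of $\Pi Y$ is $4u_k-4\rho u_{k+1}+\rho^2u_{k+2}$. Hence

$$\Pi Y=UK,\qquad K=(2I-\rho J)^2,$$

and the singular values of $K$ lie in $[1,9]$.

Let $Z$ have columns $\rho^{-k}(I-\Pi)h_k$, so that $(I-\Pi)Y=Z(I-\rho J)$. The Toeplitz matrix

$$S=\sum_{j\ge0}\omega^{c_j}(\rho J)^{j+2}$$

has norm at most the maximum modulus of its symbol, which is at most $15\sqrt N$ by Lemma 1.

For real $y$, the identity $3\cdot\mathbf 1_{\{c=a\}}-1=2\operatorname{Re}\omega^{c-a}$ gives

$$(Zy)_{i,a}=2\operatorname{Re}\big(\omega^{-a}(Sy)_i\big).$$

Therefore $\|Zy\|^2=6\|Sy\|^2$, and $\|(I-\Pi)Y\|^2\le4\cdot6\cdot225N=\Lambda$. It follows that

$$\|H_0\|\le243+2\Lambda\le11043N.$$

For the lower bound, write $x=x'+x''$ with $x'=\Pi x$. Then $\|Y^Tx'\|^2\ge3\|x'\|^2$ and $\|Y^Tx''\|^2\le\Lambda\|x''\|^2$. The inequality $\|p+q\|^2\ge\frac13\|p\|^2-\frac12\|q\|^2$ gives

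$$x^TH_0x\ge\|x'\|^2+\tfrac\Lambda2\|x''\|^2\ge\|x\|^2.$$

Finally, take $s_k=\frac13\rho^kUK^{-T}e_k$. Its signs follow from $K^{-1}=\frac14\sum_{j\ge0}(j+1)(\rho J/2)^j$. The remaining identities follow from $Y^Ts_k=\rho^ke_k$ and $\Pi s_k=s_k$. ∎

### D. Proof of Lemma 3

*The perturbation.* For $1\le k\le rT$, choose $w_k$ supported on $E_k$ such that both $w_k$ and $H_0w_k$ are positive on $E_k$. To obtain it, minimize $\frac12w^TH_0w-\mathbf 1^Tw$ over vectors supported on $E_k$ with entries at least 1 there. The optimality conditions give $H_0w_k\ge1$ on $E_k$. Put $w_0=0$.

For $0\le k\le rT$, let $q_k=H_0w_k$ on $F_k$ and $q_k=1$ outside $F_k\cup R_{k+1}$. By (3), its entries on $R_{k+1}$ remain to be chosen. Whatever they are,

$$q_k>0\quad\text{outside }F_{k+1}.\tag{8}$$

The restrictions of $s_{k+2},\ldots,s_m$ to $R_{k+1}$ are linearly independent. Indeed, $R_{k+1}$ meets every group $i\ge k+3$, so in a vanishing combination the coefficients of $s_m,\ldots,s_{k+3}$ are successively zero. The last coefficient is zero because $s_{k+2}$ is positive on $G_{k+1}$.

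The restrictions of $d_{k+1},\ldots,d_{rT}$ are therefore independent too. Proceeding from $k=rT$ down to 0, we can choose the missing entries of $q_k$ so that

$$d_j^Tq_k=d_k^Tq_j\qquad(k<j\le rT).$$

Since $d_0,\ldots,d_{rT}$ are independent, these relations are exactly the condition for a symmetric matrix $M$ with $Md_k=-q_k$ to exist.

Put $H=H_0+\varepsilon M$. Property 1 holds for small ε by Lemma 2 and (6). By (5),

$$H(x_k-z_t)=a_t(-h_{k+1}+\varepsilon q_k),\qquad r(t-1)\le k\le rt.\tag{9}$$

*The iterates.* Replacing $\Phi(x)$ by $\Phi(\delta x)/\delta^2$ preserves the Hessian bound, rescales the points computed by the step, and preserves the tests in (A). We may thus take $\delta=1$. All implicit constants below are independent of ε and Φ.

The function $f_t$ is strongly convex and stationary at $z_t\in\mathcal X$, so $x^*(t)=z_t$. Uniformly on the box,

$$\nabla f_t(x)=H(x-z_t)+O(\varepsilon^2),\qquad f_t(x)-f_t(z_t)=\tfrac12\|x-z_t\|_{H_0}^2+O(\varepsilon).$$

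We show by induction that the $k$th iterate $\xi_k$ equals $x_k+O(\varepsilon^2)$ and vanishes outside $G_1\cup\cdots\cup G_k$. This holds for $k=0$. Assume it for $k-1$, and put $t=\lceil k/r\rceil$. By (9), the gradient at $\xi_{k-1}$ is

$$g=a_t(-h_k+\varepsilon q_{k-1})+O(\varepsilon^2).$$

For small ε, it is negative on $R_k$ and, by (8), positive outside $F_k$. On the first $k-1$ groups it is $O(\varepsilon)$, and there $\xi_{k-1}$ is bounded away from the bounds.

For $0\le\tau\le2$, the path is therefore a straight segment whose direction is $a_th_k+O(\varepsilon)$ and is supported on $F_k$. The model is minimized along it at

$$\tau^c=\|h_k\|^2/\|h_k\|_{H_0}^2+O(\varepsilon)\in(0,2).$$

Thus the Cauchy point has free set $F_k$ and vanishes elsewhere.

The point $x_k-a_t\varepsilon w_k$ is supported on $F_k$. By (9), the model gradient there is

$$a_t(-h_{k+1}+\varepsilon q_k-\varepsilon H_0w_k)+O(\varepsilon^2),$$

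which is $O(\varepsilon^2)$ on $F_k$. Since $B\succeq0.95I$, the Newton point is $x_k-a_t\varepsilon w_k+O(\varepsilon^2)$. It is negative on $E_k$. Hence $x^p=x_k+O(\varepsilon^2)$, and $x^p$ has the required support.

It remains to check the tests in (A). As $\varepsilon\to0$,

$$f_t(x^p)-f_t(\xi_{k-1})\to-\tfrac12a_t^2\rho^{2k},\qquad g^T(x^p-\xi_{k-1})\to-a_t^2\rho^{2k},$$

so the first test holds strictly. The limit of $x^c$ is supported on $F_k$ and positive on $E_k\ne\emptyset$. It therefore differs from $x_k$, the unique minimizer of $\|x-z_t\|_{H_0}$ among vectors supported on $F_k$. The second test also holds strictly, and $\xi_k=x^p$.

There are finitely many steps, so one ε serves for all of them. Decreasing it if necessary, we obtain (2) from the strict inequality in (6) and $N>\kappa/C$. ∎

### E. Proof of Theorem 3

Take $H$ and ε from Lemma 3, and let $A=(H-\frac12I)^{1/2}$. The network has a slack bus, $n$ generator buses with real injections $x_i$ and zero reactive injections, and $n$ monitored buses with zero injections. It has no shunts.

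Connect every nonslack bus to bus 0 by a line of impedance $\zeta=1+2\mathrm j$. Connect monitored bus $l$ to generator $i$ by a line of admittance $\alpha(g_{li}-\mathrm jb_{li})$, where $\alpha>0$ is small and $g_{li},b_{li}>0$ satisfy

$$2(4b_{li}-3g_{li})=A_{li}.$$

All lines have positive resistance and reactance.

With bus 0 removed, the admittance matrix is $\mathcal Y=\zeta^{-1}I+\alpha\mathcal L$, where $\mathcal L$ is the Laplacian with weights $g_{li}-\mathrm jb_{li}$. For small α,

$$\mathcal Y^{-1}=\zeta I-\alpha\zeta^2\mathcal L+O(\alpha^2).$$

The complex injections equal $\operatorname{diag}(V)\overline{\mathcal Y(V-\mathbf 1)}$. The derivative of this map at $V=\mathbf 1$ is invertible, so near $x=0$ there is a smooth solution

$$V(x)=\mathbf 1+\mathcal Y^{-1}(x,0)+O(\|x\|^2).$$

Let $R$ be the Jacobian at $x=0$ of the monitored squared voltages $v_l(x)$. Since $\zeta^2=-3+4\mathrm j$, we have $R=\alpha A+O(\alpha^2)$.

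Give each monitored bus the upper limit $\overline v_l=1-\sigma$, with $\sigma>0$, and the penalty weight $\mu=1/(\alpha^2\phi''(\sigma))$. Make all other network limits slack near $x=0$, and give the slack bus zero cost. Define

$$\Phi(x)=\tfrac14\|x\|^2+\mu\sum_l\phi\big(v_l(x)-1+\sigma\big).$$

This function is smooth near zero, and

$$\nabla^2\Phi(0)=\tfrac12I+\frac{R^TR}{\alpha^2}+\frac{\sigma}{(\gamma-1)\alpha^2}\sum_l\nabla^2v_l(0).$$

Choose first α and then σ small enough that this matrix is within $\varepsilon^2/2$ of $H$. By continuity, for all sufficiently small δ, the box $[0,\delta b]^n$ lies in the domain of the power flow solution, all other penalties vanish on it, and $\|\nabla^2\Phi-H\|\le\varepsilon^2$ on it.

Finally, give generator $i$ the cost $\frac14x_i^2-\partial_i\Phi(\delta z_t)\,x_i$. The penalized OPF objective is then exactly $\Phi(x)-\nabla\Phi(\delta z_t)^Tx$, and Lemma 3 gives all three claims. ∎
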